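# Computing Minimum-Volume Covers by Several Axis-Aligned Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract** Given $m$ points in $\mathbb R^n$, we study how to cover all but $z$ of them by $k$ translates of an axis-aligned ellipsoid of least volume. This is the $k$-center problem in which the scale of every coordinate is optimized together with the clusters. For fixed $k$, $z$ and $\epsilon$, we approximate the optimal mean radius within a factor of $1+\epsilon$ in randomized polynomial time, with no restriction on the dimension or the axis lengths. The running time is almost linear when the coordinates have polylogarithmically many bits. The method also gives an approximation scheme for the corresponding $k$-means problem. If the ellipsoids may have different shapes, we show that approximation is NP-hard already for $k=2$. If they are also separated by a margin, we give a quasi-polynomial algorithm and a matching lower bound under the exponential time hypothesis.

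**Keywords** Axis-aligned ellipsoids · $k$-center problem · Outliers · Core sets · Approximation algorithms

## 1 Introduction

The outcome of clustering by balls depends on the units in which the coordinates are measured. The appropriate unit for a coordinate is its spread within the clusters, which is unknown until the clusters have been found. Volume offers a way out of this circle. If we cover the data by $k$ translates of one axis-aligned ellipsoid, a change of units multiplies the volume of every cover by the same constant, so the optimal clusters are unaffected. The sum-of-squares counterpart of this objective is the diagonal case of the determinant criterion of Friedman and Rubin [1]. It amounts to maximum-likelihood classification by equally weighted Gaussians with a common diagonal covariance [2].

Kumar and Yıldırım [3] put forward the axis-aligned ellipsoid as a tractable compromise between the ball and the general ellipsoid. They gave a core set algorithm for one enclosing ellipsoid and singled out two problems for further study: outliers and the $k$-center problem. For balls, core sets of size $O(1/\epsilon)$ give an approximation scheme for the $k$-center problem, since one can afford to guess the cluster of every core set point [4, 5]. That route is closed here. Every core set of $\{\pm e^1,\ldots,\pm e^n\}$ has at least $n$ points, so the guessing is exponential in the dimension. We know of no earlier approximation scheme that is polynomial in $n$, even for two ellipsoids.

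We treat both problems with one algorithm. The *mean radius* of an ellipsoid is the radius of the ball with the same volume. Given $\mathcal S=\{x^1,\ldots,x^m\}\subset\mathbb R^n$, our algorithm covers all but $z$ points by $k$ translates of an axis-aligned ellipsoid whose mean radius is at most $1+\epsilon$ times the optimum. As for balls, this is a factor of $(1+\epsilon)^n$ in volume. The number of operations is

$$2^{\mathrm{poly}((k+z)/\epsilon)}\,\min\{n,B\}^{k+z-1}\,m\,n^{1+o(1)}\log m \tag{1}$$

(cf. Theorem 4.1), where $B=O(b)$ for $b$-bit integer data. No additional ellipsoids or outliers are used, and the clusters may overlap. A variant of the algorithm handles the sum-of-squares criterion (cf. Theorem 4.2).

We also determine how far this result extends (cf. Sects. 4.3 and 4.4). Under the exponential time hypothesis (ETH), the exponent in (1) must grow linearly with $k+z$. Approximation becomes NP-hard for $k=2$ if the common ellipsoid may be rotated, or if the two axis-aligned ellipsoids may differ in shape. For a fixed number of differently shaped ellipsoids separated by a fixed margin, time $N^{O(\log N)}$ in the input length $N$ suffices, and ETH rules out $N^{o(\log N)}$.

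The idea is to learn the *assignment* of points to clusters from a few guesses, although the *shape* cannot be learned from so few points. The key is a property of the volume objective. At a small cost in mean radius, the difference between any two centers can be spread over many coordinates (cf. Lemma 4.2). For fixed $k$, $z$ and $\epsilon$, the assignment can then be learned from $O(\log\log n)$ guesses.

Several ingredients come from earlier work. Sampling a badly served point and guessing its role follows [4–6], where the metric is known in advance. Approximation schemes for spherical Gaussian clusters appear in [7]. Gao et al. [8] study one general ellipsoid with outliers; they discard additional points, and their ratio depends on a condition number. Their logarithmic inequality for dual weights is the model for Lemma 2.1, which we prove using Cover's iteration [9] and an averaging argument like that of [10]. Our classifier adapts a potential from scale-invariant online learning [11, 12]. Enumerating the mistakes of a perceptron in order to cluster unlabeled data appears in [13].

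Section 2 formulates the problem, and Sect. 3 describes a preprocessing step. Section 4 contains the algorithm, its analysis, the extensions and the lower bounds. Section 5 lists some open questions.

## 2 Optimization Formulation

For a positive vector $d\in\mathbb R^n$, let $\langle x,y\rangle_d:=\sum_j d_jx_jy_j$, with norm $\|\cdot\|_d$. The axis-aligned ellipsoid $\mathcal E(d,c):=\{x:\|x-c\|_d\le1\}$ has mean radius

$$\rho(d):=\prod_{j=1}^n d_j^{-1/(2n)}.$$

We measure volume relative to the unit ball, so this ellipsoid has volume $\rho(d)^n$. Our problem is

$$\text{(P)}\qquad \min_{d,\,c^1,\ldots,c^k,\,\mathcal Z}\ \rho(d)\quad\text{s.t.}\quad \mathcal S\setminus\mathcal Z\subseteq\bigcup_{a=1}^k\mathcal E(d,c^a),\quad |\mathcal Z|\le z.$$

Real arithmetic, exponentials, logarithms and random draws count as single operations.

**Assumption 2.1** After the removal of any $z$ or fewer points from $\mathcal S$, every coordinate still takes more than $k$ distinct values.

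The assumption can be checked by sorting. If it fails, the remaining points lie on $k$ hyperplanes orthogonal to one axis, and the infimum of (P) is zero. Suppose that it holds. Let $\omega_j$ be the range of the $j$th coordinate on $\mathcal S$, and let $\mu_j$ be the least positive difference between two of its values. Every feasible $d$ satisfies $d_j\le4/\mu_j^2$. The optimal value $\rho^*$ is therefore positive, and it is attained by compactness. We set

$$B:=1+\max_j\log(\omega_j/\mu_j),\qquad q:=k+z.$$

Throughout, $\delta\in(0,1/14]$ is an accuracy parameter.

Once centers and an assignment are fixed, it remains to enclose the residual vectors in an ellipsoid centered at the origin. The next lemma does so. It also returns a distribution on the residuals that exposes every much smaller ellipsoid as infeasible.

**Lemma 2.1** *Let at most $m$ vectors $r^i\in\mathbb R^n$ be given, with no coordinate vanishing on all of them. In $O(mn\delta^{-1}\log m)$ operations, one can compute $d>0$ and a probability vector $\sigma$ such that $\|r^i\|_d\le1$ for all $i$ and*

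$$\sum_i\sigma_i\log\|r^i\|_{d'}\ge\log\frac{\rho(d)}{\rho(d')}-\delta\qquad\text{for every } d'>0. \tag{2}$$

*Proof* Zero vectors receive weight zero and are ignored. For a positive probability vector $\sigma$, put

$$d_j(\sigma):=\Big(n\sum_i\sigma_i(r^i_j)^2\Big)^{-1},\qquad \sigma_i^+:=\sigma_i\|r^i\|_{d(\sigma)}^2.$$

The numbers $p_{ij}:=\sigma_id_j(\sigma)(r^i_j)^2$ have row sums $\sigma_i^+$ and column sums $1/n$. Hence $\sigma^+$ is a probability vector, and Jensen's inequality in each row gives

$$\sum_i\sigma_i^+\log\frac{\|r^i\|_{d'}^2}{\|r^i\|_{d(\sigma)}^2}\ge\sum_{i,j}p_{ij}\log\frac{d'_j}{d_j(\sigma)}=2\log\frac{\rho(d(\sigma))}{\rho(d')}. \tag{3}$$

Since $\sum_i\sigma_i^+\log(\sigma_i^+/\sigma_i)\ge0$, it follows that

$$\sum_i\sigma_i^+\log\|r^i\|_{d'}\ge\log\frac{\rho(d(\sigma))}{\rho(d')}. \tag{4}$$

Start from the uniform vector $\sigma^0$ and compute $\sigma^{t+1}:=(\sigma^t)^+$ for $t<I:=\lceil\delta^{-1}\log m\rceil$. Let $\bar d$ be the coordinatewise geometric mean of $d(\sigma^0),\ldots,d(\sigma^{I-1})$. By Hölder's inequality,

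$$\|r^i\|_{\bar d}^2\le\prod_{t<I}(\sigma_i^{t+1}/\sigma_i^t)^{1/I}\le m^{1/I}\le e^\delta.$$

Return $d:=e^{-\delta}\bar d$ and the average $\sigma$ of $\sigma^1,\ldots,\sigma^I$. Averaging (4) over $t$ gives (2). □

## 3 Initial Splitting

In the norm of the optimal ellipsoid, the clusters may be arbitrarily far apart. The following procedure guesses the large gaps and shortens them.

**Algorithm 3.1** Initial splitting algorithm

Step 0. Input: $\mathcal S$, $q$, and a spacing $K\ge3$.

Step 1. Start with the single group $\mathcal S$. Draw $\kappa$ uniformly from $\{0,\ldots,q-1\}$, and do Step 2 $\kappa$ times.

Step 2. Draw a coordinate $j$ uniformly. Take a group of largest range in coordinate $j$. If that range is positive, cut the group at the largest gap between consecutive values of this coordinate.

Step 3. For each $j$, let $w_j$ be the largest range of a group in coordinate $j$. Abort if some $w_j=0$.

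Step 4. Number the groups $0,1,\ldots$, and translate group $i$ so that the lower corner of its bounding box is $iKw$. Return the resulting set $\mathcal S'$.

Points of $\mathcal S'$ from different groups differ by at least $(K-1)w_j$ in every coordinate $j$. Thus the translation creates no new coincidences between coordinate values, and $\mathcal S'$ inherits Assumption 2.1.

**Lemma 3.1** *Let $\mathcal S$ be partitioned into at most $q$ cells of $d^*$-diameter at most $2$, where every coordinate is nonconstant on some cell. With probability at least*

$$q^{-1}\big(\delta/\min\{n,B\}\big)^{q-1},$$

*Algorithm 3.1 cuts no cell, does not abort, and returns a set $\mathcal S'$ with the following property. For some positive $d'\le d^*$ with $\rho(d')\le e^\delta\rho(d^*)$, the $d'$-diameter of $\mathcal S'$ is at most $4Kq^2\sqrt n$.*

*Proof* Suppose that no cell has been cut so far, and define $w$ from the current groups. Call coordinate $j$ *wide* if $\sqrt{d_j^*}\,w_j>4q$. Measure a wide coordinate in units of $1/\sqrt{d^*_j}$. The group selected in Step 2 then has range greater than $4q$, while its cells span at most $q$ intervals of length at most $2$. Its largest gap therefore exceeds $2$, and cutting there leaves every cell intact.

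While more than $\delta n/B$ coordinates are wide, a wide one is drawn with probability at least $\max\{1/n,\delta/B\}\ge\delta/\min\{n,B\}$. There can be at most $q-1$ cuts that leave all cells intact. The independent draw $\kappa$ equals the required number of cuts with probability $1/q$. With the stated probability, the algorithm thus ends with intact cells and at most $\delta n/B$ wide coordinates.

Some cell is nonconstant in coordinate $j$, so $w_j>0$ and $\sqrt{d_j^*}\,w_j\le2\omega_j/\mu_j\le e^B$. Put $d'_j:=\min\{d_j^*,16q^2/w_j^2\}$. Only wide coordinates change, and each increases $\log\rho$ by at most $B/n$. Hence $\rho(d')\le e^\delta\rho(d^*)$. Finally, $\mathcal S'$ lies in a box with sides $qKw_j$, which gives the diameter bound. □

## 4 Algorithm

Our algorithm assigns points to clusters using binary classifiers that need no metric. A *classifier* stores a list $(p^1,y_1),\ldots,(p^\nu,y_\nu)$ of points with signs, initially empty. For such a list, let

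$$v_0^t:=y_t,\qquad v_j^t:=y_t(p_j^t-p_j^1)\quad(j=1,\ldots,n),$$

$$g_j:=\frac{\sum_tv_j^t}{\big(\sum_t(v_j^t)^2\big)^{1/2}}\quad(j=0,\ldots,n),\qquad \Phi:=e^{g_0^2/4}+\frac1n\sum_{j=1}^ne^{g_j^2/4},$$

where $0/0:=0$. The *answer* at a point $x$ is the sign $y$ for which appending $(x,y)$ would give the larger value of $\Phi$, with ties going to $+1$. To *correct* the classifier at $x$ is to append $x$ with the opposite sign. With running sums, either task takes $O(n)$ operations.

We keep one classifier for each pair $a<b$ of cluster indices. We say that $a$ *beats* $b$ at $x$ if its answer is $+1$, and that $b$ beats $a$ otherwise.

**Algorithm 4.1** Minimum-volume cover algorithm (one trial)

Step 0. Input: $\mathcal S$, $k$, $z$, $\epsilon\in(0,1]$. Set $\delta\leftarrow\epsilon/14$, and take $T$ from Lemma 4.3.

Step 1. Run Algorithm 3.1 with $K=3n$ to obtain $\mathcal S'$.

Step 2. Let the set $\mathcal Z$, the lists $\mathcal X_1,\ldots,\mathcal X_k$ and all classifiers be empty.

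Step 3. Do Steps 4–8 $T$ times.

Step 4. Let $\hat c^a$ be the mean of $\mathcal X_a$, or any point of $\mathcal S'$ if $\mathcal X_a$ is empty.

Step 5. For $x\in\mathcal S'\setminus\mathcal Z$, let $h(x)$ be an index that beats the most other indices at $x$.

Step 6. Apply Lemma 2.1 to the residuals $r^x:=x-\hat c^{h(x)}$ to obtain $d$ and $\sigma$.

Step 7. If no $\mathcal E(d,\hat c^a)$ contains points of two groups, undo the translations and record the resulting feasible solution of (P).

Step 8. Draw $x$ from $\sigma$. Make one of the following $1+k+\binom k2\le2k^2$ updates, chosen uniformly: add $x$ to $\mathcal Z$ (if $|\mathcal Z|<z$), append $x$ to one list $\mathcal X_a$, or correct one classifier at $x$.

Step 9. Return the best recorded solution, if any.

Assumption 2.1 ensures that Lemma 2.1 applies in Step 6. The shape $d$ is recomputed from all remaining points in every iteration. Only the centers, the outliers and the assignment are learned by guessing.

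### 4.1 Analysis of the Algorithm

We first bound the number of corrections that a classifier can receive. We then construct a nearly optimal solution for which this bound is small, and show that each iteration has a fair chance of moving toward it.

Call two sets $\mathcal K_{+1},\mathcal K_{-1}$ *$(\gamma,\Lambda)$-separable* if there are $d>0$, $\Delta>0$, a point $o$, and a vector $u$ with $\|u\|_d=1$ such that $d_ju_j^2\le\Lambda/n$ for all $j$ and

$$\|x-o\|_d\le\Delta,\qquad y\langle u,x-o\rangle_d\ge\gamma\Delta\qquad(x\in\mathcal K_y,\ y=\pm1).$$

Necessarily $\Lambda\ge1$. The condition on $d_ju_j^2$ is automatic for $\Lambda=n$.

**Lemma 4.1** *Let $\mathcal K_{\pm1}$ be $(\gamma,\Lambda)$-separable, with $\gamma\in(0,1]$. If every correction appends a pair $(x,y)$ with $x\in\mathcal K_y$, then the number $\nu$ of corrections satisfies*

$$\gamma^2\nu\le36\log\big(2\Lambda(\nu+1)\big).$$

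*In particular, $\nu=O(\gamma^{-2}\log(2\Lambda/\gamma))$.*

*Proof* After a correction, $\Phi$ is at most the average of its values for the two possible signs. Fix $j$, write $g=g_j$, and let $V$ be the current sum of squares of the $v_j^t$. A zero entry changes nothing. An entry $\pm v\ne0$ turns $g$ into one of the two numbers $\sqrt\theta\,g\pm\sqrt{1-\theta}$, where $\theta:=V/(V+v^2)$. Since $\cosh t\le e^{t^2/2}$, the average of the two new values of $e^{g^2/4}$ is

$$e^{(\theta g^2+1-\theta)/4}\cosh\frac{g\sqrt{\theta(1-\theta)}}2\le\exp\left(\frac{g^2}4+\frac{(1-\theta)(2-g^2)}8\right).$$

This is at most $e^{g^2/4}$ if $g^2\ge2$, and at most $e^{1/2}<e^{g^2/4}+1$ otherwise. Thus a correction raises $\Phi$ by at most $2$, and finally $\Phi\le2(\nu+1)$.

Let $\pi_j:=d_ju_j^2$, so that $\sum_j\pi_j=1$. By Jensen's inequality,

$$\sum_{j=1}^n\pi_jg_j^2\le4\log\sum_{j=1}^n\pi_je^{g_j^2/4}\le4\log(\Lambda\Phi).$$

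The same bound holds for $g_0^2$. Since $\sum_t\|p^t-p^1\|_d^2\le4\nu\Delta^2$, the Cauchy–Schwarz inequality gives

$$\gamma\Delta\nu\le\sum_ty_t\langle u,p^t-p^1\rangle_d+\Delta\Big|\sum_ty_t\Big|\le2\Delta\sqrt\nu\Big(\sum_{j=1}^n\pi_jg_j^2\Big)^{1/2}+\Delta\sqrt\nu\,|g_0|.$$

The right side is at most $6\Delta\sqrt{\nu\log(\Lambda\Phi)}$. □

The next lemma allows us to take $\Lambda$ logarithmic in $n$ instead of linear.

**Lemma 4.2** *Let $c^1,\ldots,c^k$ have pairwise $d'$-distances at most $R>0$, and let $L:=\log(1+R^2)$. There is a positive $d^\circ\le d'$ with $\rho(d^\circ)\le e^\delta\rho(d')$ such that*

$$d_j^\circ(c_j^a-c_j^b)^2\le\frac{k^2L}{\delta n}\left(1+\|c^a-c^b\|_{d^\circ}^2\right)\qquad\text{for all } a,b,j. \tag{5}$$

*Proof* Put $\lambda:=\delta/(k^2L)$, and let $d^\circ$ maximize

$$F(d):=\frac1n\sum_j\log d_j-\lambda\sum_{a<b}\log\left(1+\|c^a-c^b\|_d^2\right)$$

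over $0<d\le d'$. A maximizer exists because $F\to-\infty$ when any $d_j\to0$. Each coordinate of $d^\circ$ can be decreased, so $\partial F/\partial d_j\ge0$ at $d^\circ$. That is,

$$\frac1{nd_j^\circ}\ge\lambda\sum_{a<b}\frac{(c_j^a-c_j^b)^2}{1+\|c^a-c^b\|_{d^\circ}^2},$$

which implies (5). From $F(d^\circ)\ge F(d')$, we obtain $2\log(\rho(d^\circ)/\rho(d'))\le\lambda\binom k2L\le\delta$. □

Fix an optimal solution of (P), with shape $d^*$ and outlier set $\mathcal Z^*$, and assign each other point to an ellipsoid containing it. By projection, we may assume that each center lies in the convex hull of its cluster. The center of an empty cluster is placed at an input point. Take the clusters and the individual outliers as cells, and condition on the event of Lemma 3.1.

Translate the centers along with their groups, and call them $c^1,\ldots,c^k$. Apply Lemma 4.2 with

$$R:=12q^2n^{3/2},\qquad L=\log(1+R^2)=O(\log(2qn)),$$

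and write $\|\cdot\|$ for $\|\cdot\|_{d^\circ}$. Then $\rho(d^\circ)\le e^{2\delta}\rho^*$, the diameter of $\mathcal S'$ is at most $R$, and every point that is not an outlier is within distance $1$ of some $c^a$. The vector $d^\circ$ is used only in the analysis.

For $s\ne t$, define the set of points that clearly prefer $t$ to $s$ by

$$\mathcal K_{ts}:=\{x:\|x-c^t\|\le2,\ \ \|x-c^s\|\ge\|x-c^t\|+\delta\}.$$

We call an update in Step 8 *proper* if it does one of the following:

(i) it adds a point of $\mathcal Z^*$ to $\mathcal Z$;

(ii) it appends to $\mathcal X_a$ a point with $\|x-c^a\|\le1+2\delta$ and $\|x-\hat c^a\|>1+3\delta$;

(iii) it corrects the classifier of $\{s,t\}$ at a point $x\in\mathcal K_{ts}$ where $s$ beats $t$.

**Lemma 4.3** *There is an explicit bound $T=z+O(k^2\delta^{-2}\log(kL/\delta))$ such that the first $T$ updates cannot all be proper.*

*Proof* Consider an initial sequence of proper updates. At most $z$ are of type (i).

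Let $p^1,\ldots,p^\nu$ be the points appended to $\mathcal X_a$, and let $\bar p^t$ be the mean of the first $t$. The updating formula for the variance gives

$$\nu(1+2\delta)^2\ge\sum_{t=1}^\nu\|p^t-\bar p^\nu\|^2=\sum_{t=2}^\nu\Big(1-\frac1t\Big)\|p^t-\bar p^{t-1}\|^2\ge(\nu-2\sqrt\nu)(1+3\delta)^2.$$

Hence $\delta\nu/2\le2\sqrt\nu$. There are thus at most $16k/\delta^2$ updates of type (ii).

For type (iii), let $D:=\|c^t-c^s\|$. If $\mathcal K_{ts}$ or $\mathcal K_{st}$ is nonempty, then $D\ge\delta$. Put

$$o:=(c^s+c^t)/2,\qquad u:=(c^t-c^s)/D,\qquad \Delta:=2+D/2.$$

For $x\in\mathcal K_{ts}$, we have $\|x-o\|\le\Delta$. Its distances from the two centers sum to at least $D$, so

$$\langle u,x-o\rangle_{d^\circ}=\frac{\|x-c^s\|^2-\|x-c^t\|^2}{2D}\ge\frac{\|x-c^s\|-\|x-c^t\|}2. \tag{6}$$

The right side is at least $\frac12\max\{\delta,D-4\}\ge\delta\Delta/9$. The symmetric statement holds on $\mathcal K_{st}$. By (5), the two sets are $(\delta/9,\,2k^2L/\delta^3)$-separable. Applying Lemma 4.1 to each classifier completes the count. □

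**Lemma 4.4** *Suppose that all earlier updates were proper and that Step 6 returns $\rho(d)>e^{5\delta}\rho(d^\circ)$. Then the next update is proper with probability at least $\delta/(2k^2L)$.*

*Proof* By (2), the $\sigma$-mean of $\log\|r^x\|$ exceeds $4\delta$. Since $\log\|r^x\|\le\log R\le L$, the sampled point satisfies $\|r^x\|>1+3\delta$ with probability at least $\delta/L$. It suffices to show that every such point admits a proper update.

Let $a:=h(x)$. If $x\in\mathcal Z^*$, then $\mathcal Z\subsetneq\mathcal Z^*$ and (i) applies. If $\|x-c^a\|\le1+2\delta$, then (ii) applies. Otherwise, some $b\ne a$ has $\|x-c^b\|\le1$.

If $a$ beats $b$ at $x$, then (iii) applies with $(s,t)=(a,b)$. If not, there is an index $a'$ such that $a$ beats $a'$ and $a'$ beats $b$, since otherwise $b$ would have more wins than $a$. Then (iii) applies with $(s,t)=(a,a')$ if $\|x-c^{a'}\|\le1+\delta$, and with $(s,t)=(a',b)$ otherwise. □

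**Theorem 4.1** *Let $\epsilon\in(0,1]$ and $\ell:=\log(2q/\epsilon)+\log\log(3n)$. With probability at least $1/2$, independent trials of Algorithm 4.1 find a feasible solution of* (P) *with $\rho(d)\le(1+\epsilon)\rho^*$ within*

$$\min\{n,B\}^{q-1}\exp\!\big(O(z\ell+k^2\epsilon^{-2}\ell^2)\big)\,mn\log m \tag{7}$$

*operations. In particular, the bound* (1) *holds.*

*Proof* Condition on the event of Lemma 3.1. By Lemmas 4.3 and 4.4, with probability at least $(\delta/(2k^2L))^T$, some iteration has

$$\rho(d)\le e^{5\delta}\rho(d^\circ)\le e^{\epsilon/2}\rho^*.$$

This is at most $(1+\epsilon)\rho^*$ and is less than $2\rho^*$.

We check that this solution is recorded. Every optimal cluster lies in a box with sides $w_j$, so $\rho^*\le(\sqrt n/2)\prod_jw_j^{1/n}$. An ellipsoid containing points of two groups has semi-axes at least $(3n-1)w_j/2\ge nw_j$, and hence mean radius at least $2\rho^*$. The test in Step 7 is therefore passed.

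One trial takes $O(qm(n+\log m)+Tmn(k^2+\delta^{-1}\log m))$ operations. Multiplying by the reciprocal of the overall success probability gives (7). Finally, the inequality $2xy\le x^2+y^2$ bounds the exponent in (7) by $\mathrm{poly}(q/\epsilon)+O((\log\log 3n)^4)$, which gives (1). □

**Remark 4.1** The sampled points take the place of a core set. Together with the initial groups and the chosen updates, they determine the centers, the outliers and the assignment. For fixed $k$, $z$ and $\epsilon$, their number is $O(\log\log n)$, whatever the value of $m$.

### 4.2 The Sum-of-Squares Criterion

For a partition of $\mathcal S$ into at most $k$ clusters, let $W_j$ be the sum of squared deviations from the cluster means in coordinate $j$. The $k$-means problem minimizes $\sum_jW_j$. Its scale-invariant counterpart minimizes $W:=\prod_jW_j^{1/n}$. Its optimum $W^*$ is positive exactly when Assumption 2.1 holds with $z=0$, which we assume.

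**Theorem 4.2** *For $\epsilon\in(0,1]$, a partition with $W\le(1+\epsilon)W^*$ can be found with probability at least $1/2$ in $2^{\mathrm{poly}(k/\epsilon)}(mn)^{k+2}$ operations.*

*Proof* Let $\delta:=\epsilon/28$. For an optimal partition, put $d_j^*:=m/(nW_j^*)$. Then $W^*=m\rho(d^*)^2/n$, and the squared $d^*$-distances of the points from their cluster means sum to $m$.

Run Algorithm 3.1 with $q=k$ and $K=3m$. Lemma 3.1 applies to the optimal clusters and the vector $d^*/m$. After multiplying the resulting $d'$ by $m$, apply Lemma 4.2 to the translated means $c^a$, with $R:=12k^2m^{3/2}\sqrt n$. This gives $d^\circ\le d^*$ with $\rho(d^\circ)\le e^{2\delta}\rho(d^*)$. Again write $\|\cdot\|$ for its norm.

A partition of $\mathcal S'$ that mixes two groups has $W_j\ge2m^2w_j^2\ge2W_j^*$ for every $j$. Hence any partition of value less than $2W^*$ has the same value on $\mathcal S$.

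We make three changes to the remaining steps:

- Each $\hat c^a$ starts at a uniformly random point of $\mathcal S'$. With probability at least $m^{-k}$, each starts at a point nearest to $c^a$. We condition on this event.
- Appending $x$ to $\mathcal X_a$ is replaced by $\hat c^a\leftarrow(1-\eta)\hat c^a+\eta x$, where $\eta:=1-e^{-2\delta}$.
- Step 6 uses $d:=d(\sigma^0)$ and $\sigma:=\sigma^1$ from the proof of Lemma 2.1. We record the partition $h$, whose value on $\mathcal S'$ is at most $m\rho(d)^2/n$.

If $\rho(d)\le e^{5\delta}\rho(d^\circ)$, this value is at most $e^{\epsilon/2}W^*$, and we are done. Suppose otherwise.

Define $\phi(x)>0$ by $\phi(x)^2:=\delta+\min_a\|x-c^a\|^2$, so that $\sum_x\phi(x)^2\le(1+\delta)m$. Since $\sigma_x=\|r^x\|_d^2/m$, Jensen's inequality gives

$$\sum_x\sigma_x\log\big(\phi(x)^2/\|r^x\|_d^2\big)\le\delta.$$

Subtracting this from (3) shows that the $\sigma$-mean of $\log(\|r^x\|/\phi(x))$ exceeds $4\delta$. This logarithm never exceeds $\log(R/\sqrt\delta)\le L/\delta$. Thus $\|r^x\|>e^{3\delta}\phi(x)$ with probability at least $\delta^2/L$. Consider such a point, and let $a:=h(x)$.

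If $\|x-c^a\|\le e^{2\delta}\phi(x)$, the proper update is to move $\hat c^a$. Its new squared distance from $c^a$ is

$$(1-\eta)\|\hat c^a-c^a\|^2+\eta\|x-c^a\|^2-\eta(1-\eta)\|r^x\|^2\le e^{-2\delta}\|\hat c^a-c^a\|^2.$$

Before the move, the triangle inequality gives $\|\hat c^a-c^a\|>\delta\|x-c^a\|$, which is at least $\delta$ times the initial distance. Each center therefore makes at most $1+\delta^{-1}\log(1/\delta)$ proper moves.

If $\|x-c^a\|>e^{2\delta}\phi(x)$, repeat the last paragraph of the proof of Lemma 4.4 with a nearest center $c^b$ and the threshold $e^\delta\phi(x)$. This gives indices such that $s$ beats $t$ at $x$ and

$$\|x-c^s\|\ge e^\delta\max\{\|x-c^t\|,\sqrt\delta\}. \tag{8}$$

The proper update is to correct this classifier. With $D$, $o$ and $u$ as in Lemma 4.3, inequality (8) implies

$$D\ge\delta^{3/2},\qquad\|x-o\|\le2D/\delta,\qquad\|x-c^s\|-\|x-c^t\|\ge\delta D/3.$$

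By (5) and (6), the sets defined by (8) for $(s,t)$ and $(t,s)$ are $(\delta^2/12,\,2k^2L/\delta^4)$-separable.

By Lemma 4.1, $T=O(k^2\delta^{-4}\log(kL/\delta))$ iterations suffice. A trial succeeds with probability at least

$$k^{-1}(\delta/n)^{k-1}m^{-k}\big(\delta^2/(2k^2L)\big)^T.$$

Since $L=O(\log(mn))$, the time bound follows as in Theorem 4.1. □

### 4.3 Ellipsoids of Different Shapes

We now let each of the $k$ axis-aligned ellipsoids have its own shape, take $z=0$, and minimize the largest volume. A cover is *$\gamma$-separated* if its ellipsoids remain pairwise disjoint when each is dilated about its center by $1+\gamma$. A cluster with a constant coordinate may be returned as a flat ellipsoid of volume zero.

**Theorem 4.3** *Let $\gamma,\epsilon\in(0,1)$. In $m^{O(k^2\gamma^{-2}\log(2n/\gamma))}/\epsilon$ operations, one can deterministically compute a cover of $\mathcal S$ by $k$ axis-aligned ellipsoids whose largest volume is at most $1+\epsilon$ times that of any $\gamma$-separated cover.*

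*Proof* Consider two ellipsoids of a $\gamma$-separated cover, with semi-axes $\alpha_j$ and $\beta_j$. For $d_j:=(\alpha_j+\beta_j)^{-2}$, both have $d$-diameter at most $2$.

Their $d$-distance $\xi$ exceeds $\gamma$. Otherwise, they would contain points $x,x'$ with $x_j-x'_j=\gamma(\alpha_j+\beta_j)\zeta_j$ and $\sum_j\zeta_j^2\le1$. The point with coordinates $x_j-\gamma\alpha_j\zeta_j=x'_j+\gamma\beta_j\zeta_j$ would then lie in both dilates.

Take $o$ and $u$ to be the midpoint and unit direction of a shortest segment between the ellipsoids, and put $\Delta:=2+\xi/2$. The margin is $\xi/2\ge\gamma\Delta/5$, so the ellipsoids are $(\gamma/5,n)$-separable.

Whenever the true index of an input point is beaten at that point, correct the responsible classifier. By Lemma 4.1, this process stops within $T=O(k^2\gamma^{-2}\log(2n/\gamma))$ corrections. Step 5 then reproduces the true partition exactly.

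We may assume $k\le m$. Enumerate all sequences of at most $T$ corrections; there are at most $(k^2m+1)^T$. Enclose each resulting cluster using [3, Theorem 4.2 and Remark 4.1], which approximates the least volume within $1+\epsilon$ in $O(mn^5/\epsilon)$ operations. (The full-dimensionality assumption there serves only to exclude constant coordinates.) Return the best cover. □

### 4.4 Justification of the Restrictions

The following bounds concern rational inputs of length $N$. We use two consequences of ETH: 3-coloring a $\nu$-vertex graph is impossible in time $2^{o(\nu)}$ [14], and detecting an $s$-clique is impossible in time $f(s)\nu^{o(s)}$ for any computable $f$ [15]. For randomized algorithms, the randomized forms of the hypotheses apply. As in [8], our reductions amplify a gap in the number of long axes into a gap in volume.

**Theorem 4.4** *Fix a volume approximation factor $\Gamma=2^{\mathrm{poly}(m,n)}$.*

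(a) *When $q=k+z$ is part of the input, approximating* (P) *within $\Gamma$ is NP-hard. Under ETH, it is impossible in time $f(q)N^{o(q)}$. Both statements hold for $z=0$ and also for $k=1$.*

(b) *For two axis-aligned ellipsoids of independent shapes, minimizing the largest volume within $\Gamma$ is NP-hard.*

(c) *Fix $\gamma>0$. Under ETH, no algorithm running in time $N^{o(\log N)}$ finds a cover by two axis-aligned ellipsoids whose largest volume is within $\Gamma$ of that of every $\gamma$-separated cover.*

*Proof* Given sets $F_1,\ldots,F_n\subseteq\{1,\ldots,m\}$ and an integer $M\ge2m$, let $x_j^i:=iM$ if $i\in F_j$, and $x^i_j:=i$ otherwise. Let $\tau(U)$ count the indices $j$ for which $F_j$ meets $U$.

If $|U|\ge2$, the range of the points indexed by $U$ in coordinate $j$ lies in $[M/2,mM]$ when $F_j$ meets $U$, and in $[1,m]$ otherwise. The semi-axes of an enclosing ellipsoid are at least half the ranges, and $\sqrt n$ times the ranges suffice. The least enclosing volume is therefore within a factor $C:=(4mn)^n$ of $M^{\tau(U)}$. Choose $M>C^2\Gamma$ with polynomially many bits. A $\Gamma$-approximation then detects a difference of one in the exponent.

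(a) Take a graph on $m>s+1$ vertices, with $s\ge2$, and let the $F_j$ be its edges. Choose $k+z=s+1$. In a cover, let $Q$ consist of the outliers and the vertices that are alone in their clusters. Then $|Q|\le s$. The common ellipsoid must accommodate the ranges of all clusters, so its volume is at least $C^{-1}M^{n-e(Q)}$, where $e(Q)$ counts the edges inside $Q$.

Conversely, any $s$ vertices can serve as $Q$, with all other vertices in one cluster. This gives volume at most $CM^{n-e(Q)}$. An approximation therefore decides whether there is an $s$-clique.

(b) Take a graph with $\nu>2s$ vertices and $E\ge\binom s2$ edges, where $s\ge2$. Use one point for each vertex and one additional *anchor* point. Among the sets $F_j$, list each edge once, each single vertex $E+1$ times, and the anchor $A$ times, where

$$A:=(E+1)(\nu-2s)-\tbinom s2.$$

Put

$$\tau^*:=A+(E+1)s+E=(E+1)(\nu-s)+E-\tbinom s2.$$

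Let $Q$ be the set of vertices in the anchor's cluster. If $Q$ is an $s$-clique, both clusters have $\tau\le\tau^*$. If $|Q|>s$, the anchor's cluster has $\tau\ge A+(E+1)(s+1)=\tau^*+1$. If $|Q|\le s$ and $Q$ is not an $s$-clique, the other cluster has

$$\tau=(E+1)(\nu-|Q|)+E-e(Q)\ge\tau^*+1.$$

In the last two cases, the cluster concerned has at least two points. Again, an approximation decides whether there is an $s$-clique.

(c) Take a 3-coloring instance with $s^2$ vertices, divided into $s$ blocks of size $s$. Form a graph on the pairs $(g,v)$, where $v\in\mathbb F_3^s$ is a coloring of block $g$. Join two pairs from different blocks if together they form a proper partial coloring. The $s$-cliques of this graph correspond to the proper 3-colorings. If it has fewer than $\binom s2$ edges, reject. Otherwise, apply the construction in (b).

Fix an integer $r$ with $2(1+\gamma)3^{1-r/2}<1$. Add one coordinate for each tuple $(H,y_1,\ldots,y_s)$ with $H\in\mathbb F_3^{r\times s}$ and $y_g\in\mathbb F_3^r$. In this coordinate, point $i$ has the value $\chi+i3^{-r}/m$. Here $\chi=1$ for the anchor and for the vertices $(g,v)$ with $Hv=y_g$, and $\chi=0$ otherwise.

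Every cluster with at least two points has range in $[3^{-r}/m,2]$ in each new coordinate. The volume estimates therefore persist with $C:=(4\cdot3^rmn)^n$, where $n$ is the new dimension. We choose $M$ using this $C$. If there is no $s$-clique, every cover has largest volume at least $C^{-1}M^{\tau^*+1}$.

Suppose that $\{(g,v_g)\}_{g\le s}$ is a clique. Let $J$ be the set of coordinates $(H,Hv_1,\ldots,Hv_s)$. On $J$, the clique and the anchor have $\chi=1$ throughout. Every other vertex has $\chi=1$ on exactly a fraction $3^{-r}$ of $J$.

Enclose these two clusters as follows. In each coordinate of $J$, use the centers $1$ and $0$, respectively, and the semi-axis $3^{1-r/2}\sqrt{|J|}$. In every other coordinate, use the midpoint of the cluster's range and a semi-axis equal to $\sqrt n$ times that range. The two kinds of coordinates contribute at most $4/9$ and $1/4$ to the squared norm of a residual. We thus obtain a cover with volumes at most $CM^{\tau^*}$.

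The projections of these ellipsoids onto $J$ are balls whose centers are $\sqrt{|J|}$ apart. By the choice of $r$, the cover is $\gamma$-separated. Since $N=2^{O(s)}$, an algorithm as in (c) would decide 3-colorability in time $2^{o(s^2)}$. □

**Remark 4.2** Axis alignment is also essential. Given a positive integer vector $a$, consider the points $\pm e^1,\ldots,\pm e^n$ and $e^1\pm a$. Two translates of a general ellipsoid cover them with arbitrarily small volume exactly when two parallel hyperplanes cover them. After scaling, the common normal $y$ must lie in $\{\pm1\}^n$ and satisfy $y^Ta=0$. Deciding whether the infimum is zero is therefore as hard as the NP-complete partition problem.

## 5 Concluding Remarks

We gave an approximation scheme for the $k$-center problem with outliers and a common axis-aligned ellipsoid, although the core sets for this shape grow with the dimension. We also identified the complexity of the problem when the ellipsoids have different shapes.

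We do not know whether Algorithm 4.1 can be derandomized at comparable cost, or whether its number of guesses can be made independent of $n$. It is also open whether the factor $\epsilon^{-2}$ in the exponent of (7) can be reduced to the $\epsilon^{-1}$ known for balls.
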